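\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\limp}{\Rightarrow}
\newcommand{\eqdef}{\triangleq}
\newcommand{\vq}{\vec{q}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vt}{\vec{t}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\InvOk}{\mathit{InvOk}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\TrLoc}{\mathit{TrLoc}}
\newcommand{\Frame}{\mathit{Frame}}
\newcommand{\CrossInit}{\mathit{CrossInit}}
\newcommand{\CrossInv}{\mathit{CrossInv}}
\newcommand{\VC}{\mathit{VC}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Black}{\mathit{Black}}
\newcommand{\fleft}{\mathit{left}}
\newcommand{\fright}{\mathit{right}}
\newcommand{\marked}{\mathit{marked}}

\title{A Short Proof of Relative Completeness for Local Reasoning about
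First Order Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ashmore, Gurfinkel and Trefler gave a proof rule that checks an
invariant of a parameterized protocol in pure First Order Logic (FOL),
with no axioms for the network topology. Their relative completeness
theorem says that the rule accepts every inductive local invariant,
provided that the invariant and the initial condition are completable.
We give a short, direct proof. It treats initial states and transitions
together, and it completes a single state of a single network. Its one
lemma also yields soundness and the small model property. Completeness
is proved for transitions in guarded form, where topological predicates
occur only negatively. Every protocol can be put in this form, if
necessary after naming the complements of those predicates. We show by
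an example that the theorem is false if no such convention is made.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A distributed protocol is usually meant to run on a whole family of
networks, such as all rings. A standard way to prove it safe is to supply
an invariant and have a solver check that the invariant is inductive. In
Ivy~\cite{ivy}, this check is made in First Order Logic (FOL), so the
family of networks has to be described by axioms.

Ashmore, Gurfinkel and Trefler~\cite{agt} replace these axioms by a
\emph{characteristic formula}, which records what the topology implies
about a few processes. From it they build a verification condition
$\VC(\Inv)$ in pure FOL. The invariant $\Inv$ and the initial condition
$\Init$ are local: they constrain each $k$-tuple of processes without
referring to other processes. The main result is that, when $\Init$ and
$\Inv$ are \emph{completable},
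\[
  \VC(\Inv)\text{ is valid}
  \quad\text{iff}\quad
  \Inv\text{ is inductive on every network of the family.}
\]
The harder direction, from right to left, is relative completeness
\cite[Theorem~3]{agt}. Its proof starts with a lemma that realizes models
of the characteristic formula in networks, by contradicting the
maximality of that formula. Two constructions of counter-models follow.
The one for initial states begins by relabelling the given model. The one
for transitions builds a pre-state and a post-state, completes the
former, and copies the completion to the latter.

In this paper, we keep the central idea of~\cite{agt}, which is to copy
local states onto a network and complete them, and we shorten the rest
using two observations. The characteristic formula entails the
disjunction of the diagrams of the actual neighbourhoods. This supplies
the network at once, with no realization lemma. Also, in terms of weakest
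preconditions, both kinds of verification condition assert a local
property of \emph{one} state. A single direct argument therefore covers
both.

The statement needs one qualification. If a transition tests topological
predicates positively, it can fail as printed in~\cite{agt}. We therefore
write transitions in \emph{guarded form}, where these predicates occur
only negatively. Both protocols of~\cite{agt} are already written this
way, and every protocol has an equivalent guarded form, possibly with
extra predicates for complements.

Our contributions are as follows. First, in Sec.~\ref{sec:props}, we prove
relative completeness for guarded protocols with completable $\Init$ and
$\Inv$, and thereby for the guarded form of any protocol. Second, in the
same section, the one lemma of that proof gives soundness and the small
model property \cite[Theorems~1 and~2]{agt}, which need neither
assumption. Third, in Sec.~\ref{sec:example}, we show on a ring of red
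and black processes that the convention on guards cannot simply be
dropped. Sections~\ref{sec:background}--\ref{sec:rule} recall the
definitions. The proofs rely on no earlier results.

\section{Preliminaries}
\label{sec:background}

\paragraph{FOL syntax and semantics.}
We use many-sorted FOL with equality. There is a sort $\Proc$ of
processes, and all other sorts are called \emph{data}. The finite
signature $\Sigma$ has four parts:
\begin{itemize}
\item \emph{edge functions} $\Sigma_E$, from processes to processes;
\item topological predicates, or \emph{classes}, $\Sigma_T$, on
  $k$-tuples of processes, for a fixed $k\geq 1$;
\item \emph{state symbols} $\Sigma_S$, whose first argument is a process
  and whose other arguments and results, if any, are data;
\item \emph{background symbols} $\Sigma_B$, which involve only data.
\end{itemize}
A \emph{state} $\cI$ is an interpretation of $\Sigma$, together with
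values for the free process variables under discussion. We write $t^\cI$
for the value of a term $t$. The \emph{background} of $\cI$ consists of
its data domains and its interpretation of $\Sigma_B$. The \emph{local
state} of a process $u$ is the interpretation of $\Sigma_S$ with the
first argument fixed to $u$. A \emph{class atom over} a set of terms $X$
is a formula $S(\vt)$ with $S\in\Sigma_T$ and $\vt\in X^k$.

\paragraph{FOL modulo structures.}
A \emph{network} is a set of processes with an interpretation of
$\Sigma_E\cup\Sigma_T$. A \emph{topology} $\cC$ is any collection of
networks. We allow a tuple to lie in several classes, or in none. A
\emph{$\cC$-state} is a state whose processes, edges and classes form a
network of $\cC$. We write $\models$ for validity in all interpretations,
and $\models_\cC$ for validity in those built on networks of $\cC$.

\section{First-Order Protocols}
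\label{sec:protocols}

A \emph{local assertion} is a formula
\[
  \varphi(\vx)=\bigwedge_{S\in\Sigma_T}\bigl(S(\vx)\limp\varphi_S(\vx)\bigr),
\]
where each $\varphi_S$ is over $\Sigma_S\cup\Sigma_B$, has its free
variables among $\vx=x_1,\dots,x_k$, and quantifies only over
data.\footnote{The last requirement is implicit in~\cite{agt}, whose
proofs transfer these formulae by copying local states. It is needed; see
Sec.~\ref{sec:example}.} Thus, the truth of $\varphi_S$ at a tuple depends
only on the background, the local states of the members of the tuple, and
the equalities among them.

\begin{definition}
An \emph{FO-protocol} over $\cC$ consists of a local assertion $\Init$;
the set $\Mod(p)$ containing $p$ and the terms $e(p)$, $e\in\Sigma_E$,
that name its neighbours; and a formula $\TrLoc(p)$ over $\Sigma$ and
primed copies of $\Sigma_S\cup\Sigma_B$. The formula $\TrLoc(p)$ has no
free variable other than $p$, quantifies only over data, and has all its
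process terms in $\Mod(p)$.
\end{definition}

Primed symbols refer to the next state. Domains, edges and classes never
change. The formula $\Frame(p)$ says that the background is unchanged, as
is the local state of each process not named in $\Mod(p)$. A \emph{step of
$p$} is a pair of states, not necessarily $\cC$-states, that satisfies
$\tau(p)\eqdef\TrLoc(p)\land\Frame(p)$. A local assertion $\Inv$ is
\emph{inductive} if $\models_\cC\InvOk(\Inv)$, where
\begin{align*}
  \InvOk(\Inv)\eqdef{}
  &\bigl((\forall\vx\cdot\Init(\vx))\limp\forall\vq\cdot\Inv(\vq)\bigr)\land{}\\
  &\bigl((\forall\vx\cdot\Inv(\vx))\land(\exists p\cdot\tau(p))
     \limp\forall\vq\cdot\Inv'(\vq)\bigr).
\end{align*}

\begin{example}
\label{ex:rbr}
We use a Boolean version of the running example of~\cite{agt}. The
networks are the rings of even length at least four, with edges $\fleft$
and $\fright$, and with alternating unary classes $\Red$ and $\Black$.
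There is one state predicate, $\marked$. The action $t_r(p)$ marks
$\fright(p)$, the action $t_b(p)$ unmarks it, and both leave $p$ and
$\fleft(p)$ unchanged. Let
\[
  \TrLoc(p)\eqdef(\Red(p)\limp t_r(p))\land(\Black(p)\limp t_b(p)).
\]
Let $\Init_{\Red}$, $\Init_{\Black}$ and $\Inv_{\Red}$ be
$\neg\marked(x)$, and let $\Inv_{\Black}$ be $\top$. Only black processes
write to red ones, so $\Inv$ is inductive.\qed
\end{example}

\paragraph{Guarded form.}
A protocol is \emph{guarded} if every class atom is negated in the
negation normal form of $\TrLoc$. Making class atoms false then preserves
the truth of $\TrLoc$. Example~\ref{ex:rbr} is guarded. So is the leader
election protocol of~\cite{agt}, whose transitions mention no class.

Any protocol can be made guarded. Suppose first that the classes partition
the $k$-tuples of each network, as in \cite[Definition~1]{agt}. Then
replace each unnegated $S(\vt)$ in the negation normal form by
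$\bigwedge_{R\in\Sigma_T\setminus\{S\}}\neg R(\vt)$. In general, add a
class $\bar S$, interpreted in each network as the complement of $S$, set
$\Init_{\bar S}=\Inv_{\bar S}=\top$, and replace each unnegated $S(\vt)$
by $\neg\bar S(\vt)$. Neither rewriting changes the steps on any network,
or the meaning of $\Init$ and $\Inv$. We call the result a \emph{guarded
form} of the protocol.

\section{Verifying FO-Protocols in First Order Logic}
\label{sec:rule}

We now recall the rule of~\cite{agt}. Let $T$ be a class, let $A$ be
$\emptyset$ or $\Mod(p)$, and let $X=A\cup\{q_1,\dots,q_k\}$. A
\emph{candidate} is a quantifier-free formula in conjunctive normal form
(CNF) whose literals are equalities, disequalities and unnegated class
atoms over $X$. The \emph{characteristic formula} $\chi_T(A,\vq)$ is the
strongest candidate $\psi$ such that $\models_\cC T(\vq)\limp\psi$. It
exists because there are only finitely many clauses, up to equivalence.

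To obtain $\CrossInit_T$, replace each class atom $S(\vt)$ in
$\chi_T(\emptyset,\vq)$ by $\Init_S(\vt)$. To obtain $\CrossInv_T$,
replace each $S(\vt)$ in $\chi_T(\Mod(p),\vq)$ by
$S(\vt)\land\Inv_S(\vt)$. Then $\VC(\Inv)$ is the conjunction, over all
classes $T$, of
\begin{gather}
  \forall\vq\cdot\bigl(\CrossInit_T\limp\Inv_T(\vq)\bigr),
  \label{eq:init}\\
  \forall p,\vq\cdot\bigl(\CrossInv_T\land\tau(p)\limp\Inv'_T(\vq)\bigr).
  \label{eq:step}
\end{gather}
As in the proofs of~\cite{agt}, the process that moves in~\eqref{eq:step}
is the process $p$ that occurs in $\CrossInv_T$.

\section{Soundness and Completeness}
\label{sec:props}

In this section, we handle \eqref{eq:init} and~\eqref{eq:step} together.
Fix a class $T$ and a row of the following table. Its last column defines
a property $\theta$ of a single state.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
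\begin{tabular}{c|cccl}
 & $A$ & $\varphi$ & $S^*$ & $\theta$\\ \hline
\eqref{eq:init} & $\emptyset$ & $\Init$ & $\Init_S$
  & $\Inv_T(\vq)$ holds\\
\eqref{eq:step} & $\Mod(p)$ & $\Inv$ & $S\land\Inv_S$
  & $\Inv_T(\vq)$ holds after every step of $p$
\end{tabular}
\end{center}
Let $X=A\cup\{q_1,\dots,q_k\}$ and $\chi=\chi_T(A,\vq)$. Write $\psi^*$
for the result of replacing each $S(\vt)$ in $\psi$ by $S^*(\vt)$. By
definition, $\models\VC(\Inv)$ says that, for every class and row,
\begin{equation}
  \text{every state that satisfies }\chi^*\text{ has }\theta.
  \tag{L}\label{eq:L}
\end{equation}
Likewise, $\models_\cC\InvOk(\Inv)$ says that, for every class and row,
\begin{equation}
  \text{every $\cC$-state that satisfies }T(\vq)\land
  \forall\vx\cdot\varphi(\vx)\text{ has }\theta.
  \tag{G}\label{eq:G}
\end{equation}

All we need to know about $\theta$ is that it is local. Say that $\cI$ and
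$\cJ$ \emph{match} if they have the same background, satisfy the same
equalities between terms of $X$, and give $t^\cI$ and $t^\cJ$ the same
local state for each $t\in X$.

\begin{lemma}
\label{lem:local}
Let $\cI$ and $\cJ$ match, and let $\cJ$ have $\theta$. If they satisfy
the same class atoms over $A$, then $\cI$ has $\theta$. For a guarded
protocol, it suffices that the class atoms over $A$ true in $\cJ$ are
true in $\cI$.
\end{lemma}

\begin{proof}
Matching states agree on $\Inv_T(\vq)$, which settles the first row. For
the second, take a step of $p$ from $\cI$. It only overwrites the local
states of $\Mod(p)$. Since the same equalities hold in $\cJ$, we can make
the same writes there, and the two resulting states match. The formula
$\TrLoc(p)$ reads the same values as before, except that in the guarded
case some class atoms may have become false. So we have made a step of $p$
from $\cJ$. It establishes $\Inv_T(\vq)$, and hence so does the step
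from~$\cI$.\qed
\end{proof}

\paragraph{Soundness and the small model property.}
Both follow by restricting a state to the processes named in $X$.

\begin{theorem}
\label{thm:sound}
For any FO-protocol and local assertion $\Inv$, if $\VC(\Inv)$ holds in
all interpretations with at most $|\Mod(p)|+k$ processes, then
$\models_\cC\InvOk(\Inv)$. In particular, $\models\VC(\Inv)$ implies
$\models_\cC\InvOk(\Inv)$.
\end{theorem}

\begin{proof}
Let $\cI$ be a $\cC$-state as in~\eqref{eq:G}. It satisfies $\chi$, and it
satisfies $S^*(\vt)$ whenever it satisfies $S(\vt)$. Class atoms are
unnegated in $\chi$, so $\cI\models\chi^*$. Delete the processes not named
in $X$, and turn edges into deleted processes into self-loops. No term of
$X$ changes its value, so the resulting state $\cJ$ matches $\cI$, has the
same class atoms over $X$, and satisfies $\chi^*$. It has at most $|X|$
processes, so it has $\theta$. By Lemma~\ref{lem:local}, so does
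$\cI$.\qed
\end{proof}

\paragraph{Relative completeness.}
Following~\cite{agt}, a local assertion $\varphi$ is \emph{completable}
relative to $\cC$ if the following holds for every network $G\in\cC$ and
every set $U$ of its processes. Whenever a background and local states for
$U$ satisfy $\varphi$ at all tuples in $U^k$, with the classes of $G$, the
other processes of $G$ can be given local states so that
$\forall\vx\cdot\varphi(\vx)$ holds.

\begin{theorem}
\label{thm:complete}
Let an FO-protocol be given in guarded form, and let the local assertions
$\Init$ and $\Inv$ be completable relative to $\cC$. If
$\models_\cC\InvOk(\Inv)$, then $\models\VC(\Inv)$.
\end{theorem}

\begin{proof}
A \emph{placement} is a network of $\cC$ with values for the variables of
$X$ that satisfy $T(\vq)$. Its \emph{diagram} is the conjunction of the
equalities, disequalities and class atoms over $X$ that are true in it.
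There are finitely many diagrams $\Delta$. Their disjunction follows from
$T(\vq)$ over $\cC$, and distributing it into CNF gives a candidate. So
$\chi$ entails $\bigvee\Delta$. Substituting formulae for predicates
preserves entailment, so $\chi^*$ entails $\bigvee\Delta^*$.

To prove~\eqref{eq:L}, let $\cI\models\chi^*$. Then $\cI\models\Delta^*$
for the diagram $\Delta$ of some placement $G$. In particular, $G$ and
$\cI$ satisfy the same equalities over $X$. We may therefore take the
background of $\cI$ and give each process $t^G$, $t\in X$, the local state
of $t^\cI$. If a tuple $\vt^{\,G}$ of these processes lies in a class $S$,
then $S^*(\vt)$ is a conjunct of $\Delta^*$, so the tuple satisfies
$\varphi_S$. By completability, these local states extend to a state $\cJ$
on $G$ that satisfies $\forall\vx\cdot\varphi(\vx)$.

By~\eqref{eq:G}, $\cJ$ has $\theta$. It matches $\cI$, and its true class
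atoms over $A$ are true in $\cI$, because either $A$ is empty or $S^*$
includes $S$. By Lemma~\ref{lem:local}, $\cI$ has $\theta$.\qed
\end{proof}

Intuitively, $\Delta^*$ lists the instances of $\varphi$ on one
neighbourhood. So \eqref{eq:L} assumes $\varphi$ on a neighbourhood,
\eqref{eq:G} assumes it on the whole network, and completability closes
the gap.

The proof uses completability only for sets of at most $k$ processes in
the case of $\Init$, and at most $|\Mod(p)|+k$ in the case of $\Inv$.
Moreover, no argument changes the background. Both theorems therefore
remain true if backgrounds are restricted throughout to the models of a
given theory, or to one structure such as the integers.

For a protocol that is not guarded, one may rewrite the transitions. When
the classes form a partition, one may instead keep the transitions and
tell the solver that the classes are disjoint.

\begin{corollary}
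\label{cor:all}
For an arbitrary FO-protocol, let the local assertions $\Init$ and $\Inv$
be completable, and let $\models_\cC\InvOk(\Inv)$.
\begin{enumerate}
\item[(a)] The verification condition of a guarded form of the protocol is
  valid.
\item[(b)] If the classes partition the $k$-tuples of each network, the
  verification condition of the protocol itself holds in every
  interpretation whose classes are pairwise disjoint.
\end{enumerate}
\end{corollary}

\begin{proof}
Passing to a guarded form affects neither inductiveness nor
completability, which gives~(a). For~(b), follow the proof of
Theorem~\ref{thm:complete}. Each $k$-tuple over $A$ has exactly one class
in $\cJ$. It has that class in $\cI$ too, and by disjointness no other. So
Lemma~\ref{lem:local} applies without guardedness.\qed
\end{proof}

\section{Example: Red-Black Rings}
\label{sec:example}

We return to Example~\ref{ex:rbr}, with $T=\Red$ and $A=\Mod(p)$. There
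are five diagrams. If $p$ is red, then $q$ is $p$ or lies outside
$\Mod(p)$. If $p$ is black, then $q$ is $\fleft(p)$, is $\fright(p)$, or
lies outside $\Mod(p)$. Both $\Init$ and $\Inv$ are completable, since the
remaining processes can be left unmarked. By Theorem~\ref{thm:complete},
$\VC(\Inv)$ is valid.

\paragraph{An unguarded transition.}
Now write the transition as
\[
  \TrLoc(p)\eqdef(\Red(p)\land t_r(p))\lor(\Black(p)\land t_b(p)).
\]
This is allowed by \cite[Definition~2]{agt}, and it has the same steps on
every ring. So $\Inv$ is still inductive, and $\Init$ and $\Inv$ are still
completable. However, $\VC(\Inv)$ is no longer valid. Take a ring with no
marks, a black process $p$, and $q=\fright(p)$. Add $p$ to $\Red$ while
keeping it in $\Black$. The characteristic formula remains true because
its class atoms are unnegated. Both $\Inv_{\Red}$ and $\Inv_{\Black}$ hold
at every process, so $\CrossInv_{\Red}$ is true. The action $t_r(p)$ is
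now enabled and marks the red process $q$, which
falsifies~\eqref{eq:step}.

Thus \cite[Theorem~3]{agt} needs some convention, such as guarded form or
the disjointness in Corollary~\ref{cor:all}(b). The original proof
transfers $\tau$ to a network by copying local states, and this does not
account for the class atoms in $\TrLoc$.

\paragraph{A non-local invariant.}
The restriction on quantifiers in local assertions is needed as well. On
the same rings, let each $\Init_S$ be $\top$, and let each $\Inv_S$ say
that two distinct processes exist. Both assertions hold in every
$\cC$-state, so they are completable and $\Inv$ is inductive. Yet an
interpretation with one process falsifies~\eqref{eq:init}.

\section{Related Work}
\label{sec:related}

The closest work is that of Ashmore, Gurfinkel and Trefler~\cite{agt}. The
protocols, the rule, the notion of completability, the results reproved
here and the idea of copying and completing local states are theirs. The
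framework is also the subject of Ashmore's thesis~\cite{thesis}. Our
comparison is with the proof in~\cite{agt}, the only one we have seen. The
rule builds on the method of Owicki and Gries~\cite{og} and on the
compositional reasoning of Namjoshi and Trefler~\cite{nt}.

Both of our tools are classical. Diagrams go back to Robinson
(see~\cite{hodges}), and Karbyshev et al.~\cite{updr} use them to infer
universal invariants. Our diagrams omit negated class atoms, so that their
disjunction is a candidate. The property $\theta$ in the second row of the
table is a weakest (liberal) precondition in the sense of
Dijkstra~\cite{dijkstra}.

The principle that finitely many instances of an axiom suffice when
partial models can be completed underlies the local theory extensions of
Sofronie-Stokkermans~\cite{local}. Faber et al.~\cite{faber} apply such
extensions to parameterized systems with complex topologies.
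Theorem~\ref{thm:complete} follows the same principle, for a topology that
need not have a first-order axiomatization.

\section{Conclusion}
\label{sec:conclusion}

We have derived the properties of the local proof rule from one locality
lemma. Restricting a state gives soundness and the small model property.
Completing a state on the network supplied by a diagram gives relative
completeness, for completable local assertions and transitions in guarded
form. The argument uses the fact that finitely many fixed terms name
everything a step can touch, so it does not cover dynamic topologies or
neighbourhoods of unbounded size.

\end{document}
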